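\documentclass[11pt]{amsart}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eur}{\mathrm{e}}

\title[The hardest dynamics to monitor]{Haar products are asymptotically the hardest dynamics to monitor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A particle starts in an unknown state of an $N$-dimensional space and moves
among $N$ sites under known but otherwise arbitrary quantum dynamics, possibly
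noisy and time dependent. A detector inspects one site per step. We prove that,
for $L=\tau N>N$ steps, the sites can be chosen deterministically so that every
initial state escapes detection with probability at most $\tau\eur^{1-\tau}$.
This constant is the upper edge of the free multiplicative Poisson law, and it
is optimal as $N\to\infty$: for independent Haar unitary or orthogonal steps, no
schedule does better. We also find the asymptotic minimax value for any number
of sites per step, and show that $\tau\eur^{1-\tau}$ is the asymptotic worst-case
squared norm of the best product of $\tau N$ hyperplane projections from a fixed
isotropic family. The lower bounds use an exact representation of mixed moments
of free projections of equal trace by a last-in, first-out queue. This
representation explains the queueing formula that Beenakker observed for
monitored Haar products.
\end{abstract}
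\maketitle

%-----------------------------------------------------------------------
\section{Introduction}
%-----------------------------------------------------------------------

Suppose that a quantum particle on $N$ sites evolves by unitary matrices
$S_1,S_2,\ldots$, and that after step $n$ a detector inspects the site $j_n$.
The part of the wave function that has not been detected after $L$ steps is
obtained by applying
\begin{equation}\label{eq:B}
  B=(I-e_{j_L}e_{j_L}^\dagger)S_L\cdots(I-e_{j_1}e_{j_1}^\dagger)S_1 ,
\end{equation}
where $e_1,\ldots,e_N$ is the standard basis. The eigenvalues of $B^\dagger B$
are the transmission eigenvalues. The largest of them, $\|B\|^2$, is the survival
probability of the best hidden initial state.

For independent Haar matrices $S_n$ and $L/N\to\tau$, Beenakker \cite{Beenakker}
conjectured, and Lee \cite{Lee} proved, that the moments of the transmission
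eigenvalues converge to
\begin{equation}\label{eq:erlang}
  m_p(\tau)=\eur^{-p\tau}\sum_{k=0}^{p-1}\Bigl(1-\frac kp\Bigr)\frac{(p\tau)^k}{k!}.
\end{equation}
Lee identified these as the moments of the free multiplicative Poisson law
$\mu_\tau$. For $\tau>1$ the support of $\mu_\tau$ ends at
$\tau\eur^{1-\tau}<1$. Two questions remain. Haar matrices are a model for
chaotic evolution, and one would like to know what $\mu_\tau$ says about an
evolution that is not random at all. Moreover, the polynomials in
\eqref{eq:erlang} are those of Erlang's delay formula, and Beenakker points out
that there is no explanation for the appearance of queueing theory
\cite[Sec.~IV]{Beenakker}.

We answer the first question by an extremal theorem. Whatever the dynamics, the
positions $j_n$ can be chosen so that
\begin{equation}\label{eq:intro-bound}
  \|B\|^2\le\tau\eur^{1-\tau},\qquad \tau=L/N>1 .
\end{equation}
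There is no error term, and the same bound on the survival probability holds when
the $S_n$ are replaced by arbitrary quantum channels. Conversely, for Haar
dynamics, with high probability none of the $N^L$ schedules improves
\eqref{eq:intro-bound} by more than $o(1)$. For example, $\lceil2.68N\rceil$
inspections always suffice to detect every initial state with probability $1/2$,
while for large $N$ there are dynamics for which $2.67N$ do not. The choice of
schedule is essential. A static detector, as in the usual first-detection problem
\cite{FKB}, can miss some states forever \cite{KroviBrun}. Independent uniform
positions need about $N\log N$ steps to make $\|B\|<1$ even when $S_n=I$. For
unitary dynamics we show that the quantiles of $\mu_\tau$, at their continuity
points, are minimax values as well.

For the second question, we show that every mixed moment of free projections of
equal trace is the probability that a certain stack is empty. For the moments
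\eqref{eq:erlang}, the stack becomes the $M/D/1$ queue with load $\tau$, observed
at time $p$. The representation also gives an inequality: identifying some of
the projections can only increase a mixed moment. We use it to show that
\eqref{eq:intro-bound} remains optimal when all projections come from one fixed
family and may be reused in any pattern. This is the setting of the Kaczmarz
method.

The upper bound uses the barrier method of Batson, Spielman and Srivastava
\cite{BSS}, with the higher-rank resolvent inequality of de Carli Silva, Harvey
and Sato \cite{SHS}. Those papers concern sums of matrices. Here the barrier moves
multiplicatively, and its displacement reproduces the $S$-transform in \cite{Lee}.
For unitary dynamics a bound of this kind is also within reach of interlacing
families and finite free convolution \cite{MSSicm,MSSfree}, and we use
interlacing families for the quantiles. The two directions of our result are
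analogous to the existence of Ramanujan graphs and the Alon--Boppana bound.

Among earlier results on products of hyperplane projections, Strohmer and
Vershynin \cite{SV} bound the mean square error for a fixed initial vector under
random choices. Operator-norm bounds for cyclic and reordered sweeps are given in
\cite{OZ,YD}. De Sa, Ahle, Bulatov and R\'e \cite{DABR} use free probability to
compute Frobenius norms for particular patterns of reuse of $N$ random
projections. Our lower bound treats all patterns at once, including those chosen
after the projections have been seen.

Section~\ref{sec:setup} contains the definitions and statements.
Section~\ref{sec:barrier} proves the upper bound, and Section~\ref{sec:queue}
develops the queue. Section~\ref{sec:haar} treats Haar dynamics and the
quantiles. Section~\ref{sec:fixed} treats a fixed family of projections.

%-----------------------------------------------------------------------
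\section{Setup and main results}\label{sec:setup}
%-----------------------------------------------------------------------

We write $\Tr$ for the trace and $\tr$ for the normalized trace. The operator,
trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and
$\|\cdot\|_2$. Inequalities between Hermitian matrices refer to the positive
semidefinite order, and $\lambda_k$ denotes the $k$-th largest eigenvalue.

A \emph{monitored process} with $N$ sites and input dimension $d$ consists of
finite-dimensional Hilbert spaces $\mathcal H_0=\C^d,\mathcal H_1,\mathcal H_2,\ldots$,
completely positive trace-preserving maps $\Lambda_n$ from operators on
$\mathcal H_{n-1}$ to operators on $\mathcal H_n$, and orthogonal projections
$P_{n,1},\ldots,P_{n,N}$ that sum to the identity of $\mathcal H_n$. The ranks of
these projections are arbitrary, so $\mathcal H_n$ may contain an environment
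with memory. Classical Markov chains are also included.

Fix $1\le r<N$. A \emph{schedule} is a sequence $J=(J_1,\ldots,J_L)$ of
$r$-element subsets of $\{1,\ldots,N\}$. Starting from a density matrix $\rho_0$,
the undetected part of the state evolves by
\[
  \rho_n=\Pi_n\Lambda_n(\rho_{n-1})\Pi_n,\qquad \Pi_n=I-\sum_{j\in J_n}P_{n,j}.
\]
There are unique positive semidefinite $d\times d$ matrices $E_n$ and $D_{n,j}$
such that, for all $\rho_0$,
\[
  \Tr\rho_n=\Tr(\rho_0E_n),\qquad
  \Tr\bigl(P_{n,j}\Lambda_n(\rho_{n-1})\bigr)=\Tr(\rho_0D_{n,j}).
\]
The largest survival probability over all initial states is $\|E_L\|$. The
matrices $D_{n,j}$ depend on the schedule only through $J_1,\ldots,J_{n-1}$, and
\begin{equation}\label{eq:split}
  E_0=I,\qquad E_{n-1}=\sum_{j=1}^ND_{n,j},\qquad E_n=\sum_{j\notin J_n}D_{n,j}.
\end{equation}
By \emph{unitary dynamics} $S=(S_1,\ldots,S_L)$ we mean the case
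$\mathcal H_n=\C^N$, $\Lambda_n(\rho)=S_n\rho S_n^\dagger$ and
$P_{n,j}=e_je_j^\dagger$. Then $E_L=B_J^\dagger B_J$ with
$B_J=\Pi_LS_L\cdots\Pi_1S_1$.

For $0<c<1$ and $L\ge1$, put $\tau=cL$ and
\begin{equation}\label{eq:edge}
  \lambda_+(c,L)=
  \begin{cases}
    1,&\tau\le1,\\[2pt]
    \tau\Bigl(1-\dfrac{\tau-1}{L-1}\Bigr)^{L-1},&\tau>1.
  \end{cases}
\end{equation}
This is the top of the support of the free multiplicative convolution power
$((1-c)\delta_1+c\delta_0)^{\boxtimes L}$; compare Lemma~\ref{lem:edge}. For
$\tau\ge1$ we have $\lambda_+(c,L)\le\tau\eur^{1-\tau}$, with equality in the
limit $L\to\infty$ at fixed $\tau$.

\begin{theorem}[Universal detection bound]\label{thm:upper}
Let $1\le r<N$, $L\ge1$ and $z>0$. Every monitored process with $N$ sites and
input dimension $d$ admits a schedule with
\begin{equation}\label{eq:upper}
  \|E_L\|\le\Bigl(1+\frac dz\Bigr)\Bigl(1-\frac r{N+z}\Bigr)^L .
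\end{equation}
The set $J_n$ is found by a greedy rule from $D_{n,1},\ldots,D_{n,N}$, without
knowledge of the later dynamics. In particular, if $d\le N$, there is a schedule
with
\[
  \|E_L\|\le\lambda_+(r/N,L).
\]
\end{theorem}

Define the minimax survival probability
\[
  V_N(r,L)=\sup\ \min_J\|E_L\|,
\]
where the supremum is over all monitored processes with $N$ sites and input
dimension at most $N$.

\begin{theorem}[Haar dynamics is extremal]\label{thm:haar}
Let $S_1,S_2,\ldots$ be independent Haar matrices in $U(N)$, or in $O(N)$. For
every $\varepsilon>0$,
\[
  \lim_{N\to\infty}\ \sup_{1\le r<N,\ L\ge1}
  \PP\Bigl(\min_J\|B_J\|^2<\lambda_+(r/N,L)-\varepsilon\Bigr)=0 .
\]
Consequently $V_N(r,L)=\lambda_+(r/N,L)-o(1)$ as $N\to\infty$, uniformly in $r$
and $L$. If $r=o(N)$ and $rL/N\to\tau\in[1,\infty)$, then
\[
  V_N(r,L)\longrightarrow\tau\eur^{1-\tau}.
\]
\end{theorem}

The extremal dynamics here depends on time. For a single repeated unitary
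Theorem~\ref{thm:upper} applies, but we do not claim that it is sharp.

The next result extends the minimax property from the edge to the rest of the
spectrum. For $0<\theta<1$ let
$x_\tau(\theta)=\inf\{x\ge0:\mu_\tau((x,1])\le\theta\}$ be the upper quantile
function of $\mu_\tau$.

\begin{theorem}[Quantiles as minimax values]\label{thm:quantile}
Let $r=1$, $L/N\to\tau\in(0,\infty)$ and $k/N\to\theta\in(0,1)$, where $\theta$
is a continuity point of $x_\tau$. With $S$ ranging over unitary dynamics,
\[
  \lim_{N\to\infty}\ \sup_S\min_J\lambda_k(B_J^\dagger B_J)
  =\lim_{N\to\infty}\ \inf_S\max_J\lambda_k(B_J^\dagger B_J)
  =x_\tau(\theta).
\]
\end{theorem}

Call a finite family $(u_a)$ of unit vectors in $\R^N$ or $\C^N$
\emph{isotropic} if $\sum_aw_au_au_a^\dagger=I/N$ for some probability weights
$w_a$. Unit-norm tight frames are examples. For a word
$\mathbf a=(a_1,\ldots,a_L)$, in which letters may repeat, put
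\[
  Q_{\mathbf a}=(I-u_{a_L}u_{a_L}^\dagger)\cdots(I-u_{a_1}u_{a_1}^\dagger).
\]
This matrix propagates the error of the Kaczmarz method when the equations of a
consistent linear system with rows $u_a^\dagger$ are visited in the order
$\mathbf a$.

\begin{theorem}[A fixed family of projections]\label{thm:fixed}
The following hold over $\R$ and over $\C$.
\begin{enumerate}
\item For $N\ge2$, every isotropic family and every $L\ge1$, some word of length
$L$ satisfies $\|Q_{\mathbf a}\|^2\le\lambda_+(1/N,L)$.
\item Fix $\varepsilon>0$ and take $N^3$ independent uniform unit vectors. With
probability tending to one as $N\to\infty$, this family is isotropic, and every
word of every length $L\ge1$ satisfies
$\|Q_{\mathbf a}\|^2\ge\lambda_+(1/N,L)-\varepsilon$.
\end{enumerate}
\end{theorem}

Finally we describe the queue. Given a word $(a_1,\ldots,a_n)$ and $0<c<1$, let
$\xi_1,\ldots,\xi_n$ be independent Bernoulli variables with mean $c$. Start
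with an empty stack. At time $t=1,\ldots,n$, first remove the top item if it is
the letter $a_t$. Then, if $\xi_t=1$, put the letter $a_t$ on top.

\begin{theorem}[Queue representation]\label{thm:queue}
Let $(q_a)$ be freely independent projections of trace $1-c$ with respect to a
tracial state $\varphi$.
\begin{enumerate}
\item For every word,
\[
  \varphi(q_{a_1}\cdots q_{a_n})=\PP(\text{the stack is empty after time }n).
\]
\item If $a_s=a_t$ implies $a'_s=a'_t$ for all $s,t$, then
$\varphi(q_{a'_1}\cdots q_{a'_n})\ge\varphi(q_{a_1}\cdots q_{a_n})$.
\item For $Q=q_L\cdots q_1$ and every integer $p\ge1$,
\begin{equation}\label{eq:binomial}
  M_p(c,L):=\varphi\bigl((Q^\dagger Q)^p\bigr)
  =\E\Bigl(1-\frac{\Bin(pL,c)}p\Bigr)_+ .
\end{equation}
This is the probability that a single-server queue, started empty, with service
time $L$ and arrivals at the times $t$ with $\xi_t=1$, is empty after time $pL$.
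\end{enumerate}
\end{theorem}

%-----------------------------------------------------------------------
\section{The barrier argument}\label{sec:barrier}
%-----------------------------------------------------------------------

For $E\ge0$ and $b>\|E\|$ define
\[
  \Phi_b(E)=\Tr\bigl(E(b-E)^{-1}\bigr).
\]
Keeping only the largest eigenvalue shows that
\begin{equation}\label{eq:gap}
  \Phi_b(E)\le y\quad\Longrightarrow\quad\|E\|\le\frac{y}{1+y}\,b .
\end{equation}
We lower $b$ after each inspection while keeping $\Phi_b$ below a fixed level.

\begin{lemma}[One inspection]\label{lem:step}
Let $R,y>0$ and $E=R\sum_jw_jD_j$, where $(w_j)$ is a finite probability vector
and $0\le D_j\le E$. Suppose that $b>\|E\|$ and $\Phi_b(E)\le y$, and put
\[
  b'=\frac{R+y}{R+y+1}\,b .
\]
Then there is a $j$ with $b'>\|E-D_j\|$ and $\Phi_{b'}(E-D_j)\le y$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap}, $b'>\|E\|\ge\|E-D_j\|$ for every $j$. Put
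\[
  G=(b'-E)^{-1},\qquad W=E(b-E)^{-1},\qquad W'=EG,\qquad X=W'-W,\qquad\Delta=\Tr X .
\]
These matrices commute and are positive semidefinite. Moving the barrier from
$b$ to $b'$ increases the potential by $\Delta$.

\emph{Step 1. The cost of moving the barrier.} Since $I+W'=b'G$ and
$b-b'=b'/(R+y)$,
\[
  X=(b-b')WG=\frac{W(I+W')}{R+y}.
\]
The Cauchy--Schwarz inequality and $\Tr W\le y$ give
\[
  \Delta^2\le\Tr\bigl(X(I+W')\bigr)\Tr\bigl(X(I+W')^{-1}\bigr)
  =\Tr\bigl(X(I+W')\bigr)\frac{\Tr W}{R+y}
  \le\Tr\bigl(X(I+W')\bigr).
\]
Writing $W'=W+X$, we conclude that
\begin{equation}\label{eq:cost}
  \Tr\bigl(W'(I+W')\bigr)\ge(R+y)\Delta+\Delta^2\ge\Delta\,(R+\Tr W').
\end{equation}

\emph{Step 2. The gain from an inspection.} Let $K_j=G^{1/2}D_jG^{1/2}$. The
eigenvalues of $K_j$ lie in $[0,\Tr K_j]$, so
$(I+K_j)^{-1}\le I-K_j/(1+\Tr K_j)$. Hence
\[
  (b'-E+D_j)^{-1}=G^{1/2}(I+K_j)^{-1}G^{1/2}\le G-\frac{GD_jG}{1+\Tr(GD_j)} .
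\]
Since $\Phi_{b'}(A)=b'\Tr(b'-A)^{-1}-\Tr I$, this yields
\begin{equation}\label{eq:gain}
  \Phi_{b'}(E-D_j)\le\Tr W'-\frac{b'\Tr(G^2D_j)}{1+\Tr(GD_j)} .
\end{equation}

\emph{Step 3. Averaging.} By $\sum_jw_jD_j=E/R$ and \eqref{eq:cost},
\[
  \sum_jw_j\Bigl[b'\Tr(G^2D_j)-\Delta\bigl(1+\Tr(GD_j)\bigr)\Bigr]
  =\frac{\Tr(W'(I+W'))-\Delta(R+\Tr W')}{R}\ge0 .
\]
Some bracket is therefore nonnegative. For this $j$, \eqref{eq:gain} gives
$\Phi_{b'}(E-D_j)\le\Tr W'-\Delta=\Tr W\le y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $z>1$. Put $y=z-1$ and $b_0=1+d/y$, so that
$\Phi_{b_0}(E_0)=y$. At step $n$ we choose the elements of $J_n$ one at a time.
By \eqref{eq:split}, after $i$ choices the current matrix is the sum of the
$N-i$ matrices $D_{n,j}$ that have not been removed. Apply Lemma~\ref{lem:step}
to these, with equal weights and $R=N-i$. Over the $r$ choices the potential
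stays at most $y$, and the barrier is multiplied by
\[
  \prod_{i=0}^{r-1}\frac{N-i+y}{N-i+y+1}=1-\frac r{N+z}.
\]
After $L$ steps, \eqref{eq:gap} gives
\[
  \|E_L\|\le\frac{d+y}{1+y}\Bigl(1-\frac r{N+z}\Bigr)^L,
\]
which implies \eqref{eq:upper}.

If $z\le1$, take instead the $r$ sites with the largest $\Tr D_{n,j}$. Then
$\|E_L\|\le\Tr E_L\le d(1-r/N)^L$, which again implies \eqref{eq:upper}.

Finally let $d\le N$, $c=r/N$ and $\tau=cL$. For $\tau\le1$ the last assertion is
trivial. For $\tau>1$ take $z=N(1-c)/(\tau-1)$. Then
\[
  1+\frac Nz=\frac{c(L-1)}{1-c},\qquad
  1-\frac r{N+z}=1-\frac{\tau-1}{L-1}=\frac{L(1-c)}{L-1},
\]
so the right side of \eqref{eq:upper} is at most $\lambda_+(c,L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(1)]
If $Q$ is the product chosen so far, put $E=Q^\dagger Q$ and
$D_a=Q^\dagger u_au_a^\dagger Q$. Then $E=N\sum_aw_aD_a$, and appending the
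letter $a$ replaces $E$ by $E-D_a\ge0$. Thus Lemma~\ref{lem:step} applies with
$R=N$, and some $a$ has $\Tr D_a\ge N^{-1}\Tr E$. The preceding proof now applies
with $r=1$ and $d=N$.
\end{proof}

\begin{remark}
For $d=N$, $c=r/N$ and $z=Ns$, the right side of \eqref{eq:upper} is
$(1+s)/(s\,\mathcal S(s))$, where $\mathcal S(s)=((1+s)/(1-c+s))^L$ is the
$S$-transform of the fixed-length limit law in \cite{Lee}.
\end{remark}

%-----------------------------------------------------------------------
\section{Free projections and the Erlang formula}\label{sec:queue}
%-----------------------------------------------------------------------

We turn the free product representation into a Markov chain. Diaconis and Ram
\cite{DiaconisRam} similarly read multiplication in a Hecke algebra as a Markov
chain. For $c=1/2$, the monotonicity in Theorem~\ref{thm:queue}(2) is the
familiar fact that return probabilities increase on passing to a quotient group;
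compare \cite{Kesten}.

\begin{proof}[Proof of Theorem~\ref{thm:queue}]
\emph{Step 1. The stack.} Mixed moments are determined by freeness, so we may
use the free product representation \cite[Ch.~1]{VDN}. Its Hilbert space has an
orthonormal basis indexed by finite strings of letters with no two neighbors
equal, and $\varphi$ is the vector state of the empty string $\varnothing$. For
each letter $a$, the strings split into pairs $\{\omega,a\omega\}$, where $\omega$
does not begin with $a$. On each pair $q_a$ acts by
\[
  \begin{pmatrix}1-c&\sqrt{c(1-c)}\\ \sqrt{c(1-c)}&c\end{pmatrix}.
\]
Let $h(\omega)=(c/(1-c))^{|\omega|/2}$ and
$T_a(\omega,\omega')=q_a(\omega,\omega')h(\omega')/h(\omega)$. On each pair,
both rows of $T_a$ are $(1-c,c)$. Thus $T_a$ is the transition matrix of the
stack on reading $a$, with the top of the stack at the left end of the string.
The factors $h$ cancel along a closed path, so
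\[
  \varphi(q_{a_1}\cdots q_{a_n})=(T_{a_1}\cdots T_{a_n})(\varnothing,\varnothing).
\]
This proves (1).

\emph{Step 2. Monotonicity.} Run the stacks for the two words with the same
variables $\xi_t$. Call $t$ an arrival if $\xi_t=1$. Let $\delta(t)$ be the time
at which the item added at time $t$ leaves the first stack, with
$\delta(t)=\infty$ if it stays. Then
\[
  \delta(t)=\min\{s\in(t,n]:\ a_s=a_t,\ \ \delta(t')<s\text{ for every arrival }t'\in(t,s)\}.
\]
Define $\delta'$ in the same way for the second word. We show that
$\delta'(t)\le\delta(t)$ by downward induction on $t$. If $s=\delta(t)$ is
finite, then $a'_s=a'_t$, and $\delta'(t')\le\delta(t')<s$ for every arrival
$t'\in(t,s)$. Hence $\delta'(t)\le s$. So the second stack ends empty whenever
the first does, and (2) follows from (1).

\emph{Step 3. A periodic word.} Put $Q_L=q_L\cdots q_1$ and
$C_L=Q_LQ_L^\dagger$, with $Q_0=1$. Then
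\[
  \varphi(C_L^p)=\varphi\bigl((q_LC_{L-1})^p\bigr),\qquad
  \varphi(Q_L^p)=\varphi\bigl((q_LQ_{L-1})^p\bigr).
\]
For $x$ free from $q_L$, the number $\varphi((q_Lx)^p)$ is determined by $c$ and
$\varphi(x),\ldots,\varphi(x^p)$. Induction on $L$ therefore gives
$\varphi(C_L^p)=\varphi(Q_L^p)$ for all $p$. A limiting form of this equality is
noted in \cite{DABR}. By traciality and (1), $M_p(c,L)$ is the probability that
the stack ends empty for a word of length $n=pL$ in which $a_s=a_t$ exactly when
$s\equiv t\pmod L$.

\emph{Step 4. The queue.} Let each arrival bring a job that needs $L$ units of
service. The server always works on the most recent unfinished job. Suppose that
the job which arrived at time $t$ is in service during $(s-1,s)$. All jobs that
arrived in $(t,s)$ are finished, and each took $L$ units. The service received by
our job up to time $s$ is therefore congruent to $s-t$ modulo $L$, and it lies in
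$\{1,\ldots,L\}$. The job thus finishes at time $s$ if and only if $a_s=a_t$.
This is the removal rule of the stack, so the stack and the queue coincide.

Let $Z_k=L(\xi_n+\cdots+\xi_{n-k+1})$ be the work brought by the last $k$ steps.
The unfinished work after time $n$ is $\max_{1\le k\le n}(Z_k-(k-1))_+$. It
vanishes exactly when $Z_k<k$ for all $k$. The ballot theorem \cite{Takacs}
states that partial sums of independent, identically distributed, nonnegative
integer variables satisfy
\[
  \PP(Z_k<k\text{ for }1\le k\le n\mid Z_n)=(1-Z_n/n)_+ .
\]
Since $Z_n/n$ has the law of $\Bin(pL,c)/p$, this proves (3).
\end{proof}

Formula \eqref{eq:erlang} can be written as
$m_p(\tau)=\E(1-\Poi(p\tau)/p)_+$. The total variation distance between
$\Bin(n,c)$ and $\Poi(nc)$ is at most $nc^2$, so
\begin{equation}\label{eq:poisson}
  |M_p(c,L)-m_p(cL)|\le pLc^2 .
\end{equation}
Differentiating the Poisson expectation gives
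\begin{equation}\label{eq:mono}
  m_p'(\tau)=-\PP(\Poi(p\tau)<p)\in[-1,0].
\end{equation}

\begin{remark}
Measure time in units of $L$, and let $c\to0$ with $cL\to\tau$. The queue then
has Poisson arrivals of rate $\tau$ and unit service times, and
\eqref{eq:erlang} is Tak\'acs's formula for the probability that it is idle at
time $p$. The transition of $\mu_\tau$ at $\tau=1$ is the stability threshold of
this queue. For $\tau<1$, the atom of mass $1-\tau$ at $1$ is its stationary idle
probability.
\end{remark}

We need the high moments to approach the edge uniformly.

\begin{lemma}\label{lem:edge}
If $0<c<1$ and $\tau=cL\ge1$, then with $\lambda_+=\lambda_+(c,L)$,
\[
  \frac{\lambda_+^{p+1}}{8p^2\tau^2}\le M_p(c,L)\le\lambda_+^p .
\]
In particular, for every $T$, we have $M_p(c,L)^{1/p}\to\lambda_+(c,L)$ as
$p\to\infty$, uniformly over $1\le cL\le T$.
\end{lemma}

\begin{proof}
Here $L\ge2$. Put $\sigma=(1-c)/(1-1/L)\le1$, so that
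$\lambda_+=\tau\sigma^{L-1}\le\tau\sigma$. Let $X\sim\Bin(pL,c)$ and
$Y\sim\Bin(pL,1/L)$. Then
\[
  \PP(X=k)=\tau^k\sigma^{pL-k}\,\PP(Y=k).
\]
For $k\le p$ the prefactor is at most $\lambda_+^p$, which gives the upper bound.
The variable $Y$ has mean $p$ and mode $p$. Markov's inequality gives
$\PP(Y<2p)\ge1/2$, and hence $\PP(Y=p)\ge1/(4p)$. Also
\[
  \frac{\PP(Y=p-1)}{\PP(Y=p)}=\frac{p(L-1)}{p(L-1)+1}\ge\frac12 .
\]
Keeping only the term $X=p-1$ in \eqref{eq:binomial}, we get
\[
  M_p(c,L)\ge\frac1p\cdot\frac{\sigma\lambda_+^p}{\tau}\cdot\frac1{8p}
  \ge\frac{\lambda_+^{p+1}}{8p^2\tau^2}.\qedhere
\]
\end{proof}

%-----------------------------------------------------------------------
\section{Haar dynamics}\label{sec:haar}
%-----------------------------------------------------------------------

The estimates in the first three subsections hold over both $\R$ and $\C$.

\subsection{Long words in random projections}

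The usual asymptotic freeness theorems concern words of fixed length. We need
words whose length is proportional to $N$.

\begin{lemma}\label{lem:words}
Let $(u_a)$ be independent uniform unit vectors in dimension $N\ge2$, and let
$(q_a)$ be free projections of trace $1-1/N$. If a word has length $n\le TN$ and
each letter occurs at most $K$ times, then
\[
  \Bigl|\E\tr\prod_{t=1}^n(I-u_{a_t}u_{a_t}^\dagger)
  -\varphi\Bigl(\prod_{t=1}^nq_{a_t}\Bigr)\Bigr|\le\frac{C_{K,T}}N .
\]
\end{lemma}

\begin{proof}
Put $c=1/N$. For a word $\mathbf b=(b_1,\ldots,b_k)$ define
\[
  \alpha(\mathbf b)=\E\tr\prod_{i=1}^ku_{b_i}u_{b_i}^\dagger,\qquad
  \beta(\mathbf b)=\varphi\Bigl(\prod_{i=1}^k(1-q_{b_i})\Bigr).
\]
After expanding both products, the difference to be estimated is at most the sum
of $|\alpha(\mathbf b)-\beta(\mathbf b)|$ over the $2^n$ subwords $\mathbf b$
obtained by selecting a set of positions.

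\emph{Step 1. Reduction.} Both $\alpha$ and $\beta$ are invariant under cyclic
rotation and under merging two cyclically adjacent equal letters. If a letter
occurs exactly once, each of them equals $c$ times its value on the word with
that letter deleted. Start from a subword with $\ell$ distinct letters and apply
these operations for as long as possible. If the empty word is reached, then
$\alpha=\beta$. Otherwise we reach a word $\mathbf b'$ with $\ell'$ distinct
letters, each occurring at least twice, and with no two cyclic neighbors equal.
Its length $k$ satisfies $2\ell'\le k\le K\ell'$, and the factor extracted is
$c^{\ell-\ell'}$.

\emph{Step 2. The matrix term.} With cyclic indices,
$\alpha(\mathbf b')=c\,\E\prod_{i=1}^ku_{b'_i}^\dagger u_{b'_{i+1}}$. Finner's
inequality \cite{Finner} states that $\E\prod_i|f_i|\le\prod_i\|f_i\|_{L^m}$ if
the $f_i$ are functions of independent variables and each variable occurs in at
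most $m$ of them. Here we may take $m=2K$. Two independent uniform unit vectors
satisfy $\E|u^\dagger u'|^{2K}\le(2K/N)^K$. Therefore
\[
  |\alpha(\mathbf b')|\le c\,(2Kc)^{k/2}\le(2K)^{K\ell'}c^{\ell'+1}.
\]

\emph{Step 3. The free term.} By the moment-cumulant formula \cite{NS},
$\beta(\mathbf b')$ is a sum over at most $4^k$ noncrossing partitions in which
each block carries a single letter. A block contributes a free cumulant of
$1-q_a$ of order at most $K$. This is a polynomial in $c$ without constant term,
so it is $O_K(c)$. Every noncrossing partition has a block that is an interval,
and no letter of $\mathbf b'$ has an interval as its set of positions. Each
partition in the sum thus has at least $\ell'+1$ blocks. Hence
$|\beta(\mathbf b')|\le C^{\ell'}c^{\ell'+1}$, with $C$ depending only on $K$.

\emph{Step 4. Summation.} After enlarging $C$, every subword with $\ell$ distinct
letters has $|\alpha-\beta|\le C^\ell c^{\ell+1}$. There are at most
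$(2^Kn)^\ell/\ell!$ such subwords. The total is at most $c\exp(2^KCT)$.
\end{proof}

\subsection{Concentration over all schedules}

We use the following inequality \cite[Thm.~5.17]{Meckes}. If $F$ is a function of
any number of independent Haar matrices in $U(N)$ or $SO(N)$, and is
$A$-Lipschitz for the $\ell^2$-sum of the Hilbert--Schmidt metrics, then
\begin{equation}\label{eq:conc}
  \PP(|F-\E F|\ge t)\le2\exp\Bigl(-\frac{(N-2)t^2}{24A^2}\Bigr).
\end{equation}
By taking first columns, it also applies to independent uniform unit vectors.
For two products $Q=\Pi_L\cdots\Pi_1$ and $Q'=\Pi'_L\cdots\Pi'_1$ of
contractions, telescoping gives
\begin{equation}\label{eq:lip}
  \bigl|\Tr(Q^\dagger Q)^p-\Tr(Q'^\dagger Q')^p\bigr|
  \le2p\sum_{t=1}^L\|\Pi_t-\Pi'_t\|_1 .
\end{equation}

\begin{proposition}\label{prop:all}
For independent Haar dynamics and fixed $p,T,\varepsilon$,
\[
  \lim_{N\to\infty}\ \sup_{1\le r<N,\ rL\le TN}
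  \PP\Bigl(\max_J\bigl|\tr(B_J^\dagger B_J)^p-M_p(r/N,L)\bigr|>\varepsilon\Bigr)=0 .
\]
\end{proposition}

\begin{proof}
The matrices $U_n=S_n\cdots S_1$ are independent and Haar distributed. For a
fixed schedule,
\begin{equation}\label{eq:gauge}
  B_J=U_L\widehat\Pi_L\cdots\widehat\Pi_1,\qquad\widehat\Pi_n=U_n^\dagger\Pi_nU_n .
\end{equation}
The $\widehat\Pi_n$ are independent uniform projections of corank $r$. In the
real case their law is unchanged if the $U_n$ are drawn from $SO(N)$. In
particular, the law of $F=\Tr(B_J^\dagger B_J)^p$ does not depend on $J$.

\emph{Step 1. Fluctuations.} Replacing $U_n$ by $U'_n$ changes $\widehat\Pi_n$ by
at most $2\sqrt r\,\|U_n-U'_n\|_2$ in trace norm. By \eqref{eq:lip}, $F$ is
Lipschitz with constant $4p\sqrt{rL}\le4p\sqrt{TN}$. So \eqref{eq:conc} gives
$\PP(|F-\E F|\ge\varepsilon N/2)\le2\eur^{-\gamma N^2}$ for $N\ge3$, where
$\gamma=\gamma(p,T,\varepsilon)>0$. There are at most
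$N^{rL}\le\eur^{TN\log N}$ schedules, and a union bound covers all of them.

\emph{Step 2. The mean.} It remains to show that $\E F/N-M_p(c,L)\to0$ along
every sequence of parameters with $c=r/N$ and $cL\le T$. By passing to
subsequences, we may assume that $c$ converges. If its limit is positive, we may
also assume that $L$ is constant. The claim is then the asymptotic freeness of
independently rotated projections \cite{VDN,CS}.

Suppose that $c\to0$. Realize a uniform corank-$r$ projection $\widehat\Pi$ as
the projection onto the orthogonal complement of $r$ independent uniform unit
vectors $u_1,\ldots,u_r$. Put $Z=\prod_{i=1}^r(I-u_iu_i^\dagger)$. This matrix
preserves the span of the $u_i$ and is the identity on its complement. Hence
$Z-\widehat\Pi$ has rank at most $r$, and
\[
  \E\|Z-\widehat\Pi\|_2^2=\E\|Z\|_2^2-(N-r)
  =N\Bigl(1-\frac1N\Bigr)^r-(N-r)\le\frac{r^2}{N}.
\]
It follows that $\E\|Z-\widehat\Pi\|_1\le r\sqrt c$. By \eqref{eq:lip}, making
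this replacement in all $L$ factors changes $\E F/N$ by at most $2pT\sqrt c$.
Lemma~\ref{lem:words}, applied to a word of length $2prL$ with $K=2p$, now gives
\[
  \E F/N=M_p(1/N,rL)+o(1).
\]
By \eqref{eq:poisson}, both $M_p(1/N,rL)$ and $M_p(c,L)$ equal $m_p(cL)+o(1)$.
\end{proof}

\subsection{The minimax value}

\begin{proof}[Proof of Theorem~\ref{thm:haar}]
Put $c=r/N$ and $\tau=cL$, and choose $T>1$ with $T\eur^{1-T}<\varepsilon$. If
$\tau>T$, then $\lambda_+(c,L)<\varepsilon$ and there is nothing to prove. If
$\tau<1$, the projections in \eqref{eq:gauge} fix a common subspace of dimension
at least $N-rL>0$, so $\|B_J\|=1$ for every schedule.

By Lemma~\ref{lem:edge}, there is a $p$ such that
$M_p(c,L)^{1/p}\ge\lambda_+(c,L)-\varepsilon/2$ whenever $1\le\tau\le T$. By
Proposition~\ref{prop:all}, with probability tending to one uniformly in these
parameters, every schedule satisfies
\[
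  \|B_J\|^{2p}\ge\tr(B_J^\dagger B_J)^p\ge M_p(c,L)-(\varepsilon/2)^p .
\]
Subadditivity of $x\mapsto x^{1/p}$ gives
$\|B_J\|^2\ge\lambda_+(c,L)-\varepsilon$. The statements about $V_N$ follow on
combining this with Theorem~\ref{thm:upper} and \eqref{eq:edge}.
\end{proof}

\subsection{The other transmission eigenvalues}

Let $\mathcal D=\frac xN\frac d{dx}$. By Rolle's theorem, $\mathcal D$ preserves
the class of monic real-rooted polynomials of degree $N$. Denote the roots of
$\mathcal D^L(x-1)^N$ by $\zeta_1\ge\cdots\ge\zeta_N$. Limiting root
distributions under operators of this type are studied in \cite{JKM}.

We use two facts from \cite[\S2]{MSSicm}. Monic real-rooted polynomials of the
same degree have a common interlacing if and only if all their convex
combinations are real-rooted. In that case, the $k$-th largest root of their
average lies between the minimum and the maximum of their $k$-th largest roots.

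\begin{lemma}\label{lem:interlace}
For $r=1$, every unitary dynamics and every $k$,
\[
  \min_J\lambda_k(B_J^\dagger B_J)\le\zeta_k\le\max_J\lambda_k(B_J^\dagger B_J).
\]
\end{lemma}

\begin{proof}
Let $B$ be the product after $n-1$ steps, and let $\chi$ be the characteristic
polynomial of $C=S_nBB^\dagger S_n^\dagger$. Inspecting site $j$ replaces $\chi$
by $\chi_j$, which is $x$ times the characteristic polynomial of $C$ with row
and column $j$ deleted. These $N$ minors sum to $\chi'$, so
\[
  \frac1N\sum_{j=1}^N\chi_j=\mathcal D\chi .
\]
By Cauchy interlacing, the $i$-th largest root of each $\chi_j$ lies in
$[\lambda_{i+1}(C),\lambda_i(C)]$, where $\lambda_{N+1}(C)=0$. So the $\chi_j$
have a common interlacing. All convex combinations of the polynomials
$\mathcal D^{L-n}\chi_j$ are therefore real-rooted, and their average is
$\mathcal D^{L-n+1}\chi$. We can thus choose $j$ so that the $k$-th root of
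$\mathcal D^{L-n}\chi_j$ is at most that of $\mathcal D^{L-n+1}\chi$. Doing this
for $n=1,\ldots,L$ proves the first inequality. Choosing in the opposite
direction proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantile}]
The measure $\mu_\tau$ on $[0,1]$ is determined by its moments
\eqref{eq:erlang}. By Proposition~\ref{prop:all} and \eqref{eq:poisson}, for Haar
dynamics the empirical spectral distribution of $B_J^\dagger B_J$ converges
weakly to $\mu_\tau$ in probability, uniformly over $J$. Weak convergence implies
convergence of quantiles at continuity points. Hence there are unitary dynamics
$S^{(N)}$ for which
\[
  \max_J\bigl|\lambda_k(B_J^\dagger B_J)-x_\tau(\theta)\bigr|\longrightarrow0 .
\]
Lemma~\ref{lem:interlace}, applied to $S^{(N)}$, shows that
$\zeta_k\to x_\tau(\theta)$. Applying it to all $S$, and using $S^{(N)}$ for the
outer inequalities, we obtain
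\[
  x_\tau(\theta)-o(1)\le\sup_S\min_J\lambda_k\le\zeta_k
  \le\inf_S\max_J\lambda_k\le x_\tau(\theta)+o(1).\qedhere
\]
\end{proof}

\begin{remark}
If $S_n$ may depend on the earlier detector positions, Lemma~\ref{lem:interlace}
is exact for every $N$. Choose $S_n$ so that $C$ is circulant. Then all the
$\chi_j$ equal $\mathcal D\chi$, and every schedule produces the spectrum
$\zeta_1,\ldots,\zeta_N$.
\end{remark}

%-----------------------------------------------------------------------
\section{A fixed family of projections}\label{sec:fixed}
%-----------------------------------------------------------------------

When projections can be reused, the law of $Q_{\mathbf a}$ depends on the pattern
of repetitions. The queue shows that no pattern asymptotically lowers a moment.

\begin{proposition}\label{prop:reuse}
Fix $p,T,\varepsilon$, and take $N^3$ independent uniform unit vectors in $\R^N$
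or $\C^N$. With probability tending to one, every word of length $L\le TN$
satisfies
\[
  \tr(Q_{\mathbf a}^\dagger Q_{\mathbf a})^p\ge m_p(L/N)-\varepsilon .
\]
\end{proposition}

\begin{proof}
There are $\eur^{O(N\log N)}$ such words. It is enough to bound the probability
of failure for each one by $4\eur^{-\gamma N^2}$ for large $N$, with
$\gamma=\gamma(p,T,\varepsilon)>0$. Fix a word and an integer $K\ge2T$, to be
chosen later.

\emph{Step 1. Removing frequent letters.} Call a letter heavy if it occurs more
than $K$ times, and light otherwise. Condition on the vectors of the heavy
letters. Let $H$ be their span and $P_H$ the projection onto it. Then
$\dim H\le TN/K$, so $N'=\dim H^\perp\ge N/2$.

For a light letter $a$, let $v_a$ be the normalized projection of $u_a$ onto
$H^\perp$. The $v_a$ are independent and uniform on the unit sphere of $H^\perp$,
and
\[
  \|u_au_a^\dagger-v_av_a^\dagger\|_1=2\sqrt{1-|u_a^\dagger v_a|^2}=2\|P_Hu_a\| .
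\]
Replace $u_a$ by $v_a$ for every light letter. The resulting product is block
diagonal with respect to $H\oplus H^\perp$. The heavy factors act as the identity
on $H^\perp$, so the block on $H^\perp$ is the product $Q'$ of the $L'\le L$
light factors alone. By \eqref{eq:lip},
\begin{equation}\label{eq:heavy}
  \Tr(Q_{\mathbf a}^\dagger Q_{\mathbf a})^p\ge F-4pY,\qquad
  F=\Tr(Q'^\dagger Q')^p,\qquad
  Y=\sum_{t:\ a_t\text{ light}}\|P_Hu_{a_t}\| .
\end{equation}

\emph{Step 2. The means.} Since $\E\|P_Hu_a\|^2\le T/K$ for a light letter, we
have $\E Y\le TN\sqrt{T/K}$. The word defining $(Q'^\dagger Q')^p$ has length at
most $4pTN'$, and each letter occurs in it at most $2pK$ times. It is obtained by
identifying letters in the corresponding word for a product of $L'$ distinct
projections. Lemma~\ref{lem:words} and Theorem~\ref{thm:queue}(2) therefore give
\[
  \E F/N'\ge M_p(1/N',L')-O_{p,T,K}(N^{-1}),
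\]
where $M_p(c,0)=1$. Now $L'/N'\le L/N+2T^2/K$ and $N'/N\ge1-T/K$. Using
\eqref{eq:poisson} and \eqref{eq:mono}, we conclude that
\[
  \frac{\E(F-4pY)}N\ge m_p(L/N)-O_{p,T}(K^{-1/2})-O_{p,T,K}(N^{-1}).
\]
Choose $K=K(p,T,\varepsilon)$ so that the right side is at least
$m_p(L/N)-\varepsilon/2$ for all large $N$.

\emph{Step 3. Fluctuations.} If the light letter $a$ occurs $n_a$ times, then
$\sum_an_a^2\le KL\le KTN$. Thus $Y$ is $\sqrt{KTN}$-Lipschitz in the vectors
$u_a$. By \eqref{eq:lip}, $F$ is $4p\sqrt{KTN}$-Lipschitz in the vectors $v_a$.
Apply \eqref{eq:conc} in dimensions $N$ and $N'$. Each of the events
$|F-\E F|\ge\varepsilon N/4$ and $4p|Y-\E Y|\ge\varepsilon N/4$ has probability at
most $2\eur^{-\gamma N^2}$, uniformly in the word and in the heavy vectors. Outside
these events, \eqref{eq:heavy} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(2)]
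\emph{Step 1. The norm.} Choose $T>1$ with $T\eur^{1-T}<\varepsilon$. For $L>TN$
the bound is trivial, and for $L<N$ the product fixes a nonzero vector. For
$N\le L\le TN$, take $p$ as in the proof of Theorem~\ref{thm:haar}. By
Proposition~\ref{prop:reuse} and \eqref{eq:poisson}, with probability tending to
one all these words satisfy
\[
  \|Q_{\mathbf a}\|^{2p}\ge M_p(1/N,L)-(\varepsilon/2)^p .
\]
As before, this gives $\|Q_{\mathbf a}\|^2\ge\lambda_+(1/N,L)-\varepsilon$.

\emph{Step 2. Isotropy.} Suppose that $I/N$ is not in the convex hull of the
matrices $u_au_a^\dagger$. Separating it from the hull and subtracting a multiple
of $I$, we find a nonzero traceless Hermitian matrix $A$, real in the real case,
with $u_a^\dagger Au_a<0$ for all $a$.

For any nonzero traceless $A$ of this kind, let $Z=g^\dagger Ag$ with $g$ a
standard Gaussian vector. This is a centered Gaussian polynomial of degree two,
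so hypercontractivity gives $\E Z^4\le81(\E Z^2)^2$. By H\"older's inequality,
$\E|Z|\ge(\E Z^2)^{1/2}/9$. Since $\E Z_+=\E|Z|/2$, a uniform unit vector $u$
satisfies
\[
  \PP(u^\dagger Au>0)=\PP(Z>0)\ge\frac{(\E Z_+)^2}{\E Z^2}\ge\frac1{324}.
\]
The sets $\{u:u^\dagger Au>0\}$ are the positivity sets of a real vector space of
functions of dimension at most $N^2$. Their Vapnik--Chervonenkis dimension is
therefore at most $N^2$. By the uniform law of large numbers \cite{VC}, their
frequencies in a sample of size $N^3$ differ from their probabilities by $o(1)$,
uniformly in $A$, with probability tending to one. On this event every such set
contains a sample point. No separating matrix exists, and the family is isotropic.
\end{proof}

%-----------------------------------------------------------------------
\end{document}
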